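\documentclass[preprint,authoryear]{elsarticle}
\usepackage{amssymb,amsthm,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Lq}{\Lambda_{\mathrm{quad}}}
\newcommand{\cb}{\overline{\chi}}
\biboptions{comma,round}

\begin{document}

\begin{frontmatter}

\title{The Least Robustness Loss of Quadratic Tests\\ for Composite Null Hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Tests based on $S$-divergences, like robust Wald, score and likelihood ratio type tests,
are locally quadratic in the data distribution. We compare such tests with the best possible test
through the departures from the null that they can detect under $\eps$-contamination,
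as $\eps\to0$ at a fixed null point. In every $L_1$-differentiable model with $p$ parameters,
and for every smooth hypothesis with $r$ restrictions, each non-degenerate quadratic test loses
a factor of at least $c\sqrt{r/\log(ep/r)}$, while some such test loses at most $2\sqrt r$.
A bounded loss therefore requires exponentially many nuisance parameters.
The least loss over all models is of exact order $1+\sqrt{r/\log(ep/r)}$.
As $r\to\infty$ it is asymptotic to $\sqrt{r/(2\pi)}$ if $p=r$, and to
$\frac12+\frac12\{1-(r/p)^{2/r}\}^{-1/2}$ if $p/r\to\infty$.
We also find the exact order of the least loss for statistics based on non-Euclidean norms,
and work out the example of a normal mean with unknown variance.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Most hypotheses of practical interest restrict some parameters of a model and leave the others free.
The likelihood ratio test for such a hypothesis can be overturned by a few outliers, and many
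robust substitutes are available. They include the bounded-influence tests of \cite{HR1994},
the density power divergence tests of \cite{BMMP2018} and the Wald-type tests of \cite{GMMP2016}.
\cite{GB2015}, extending \cite{GBP2015}, used the $S$-divergence between the restricted and the
unrestricted fit. They expressed the second-order influence function of this test (the SDT)
as a quadratic form in the influence functions of the two estimators.

A bounded influence function limits the effect of a proportion $\eps$ of outliers to that of a
parameter shift of order $\eps$. It does not say how the constant compares with the best one possible.
The best constant is governed by the total variation distance from the null model
\citep{Huber1965,DL1988,HSP1990,Rieder2014}; see also \cite{CGR2016}.
We ask whether any choice of divergence, estimator and tuning parameters can come close to it,
and how the answer depends on the nuisance parameters.

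The closest earlier results concern estimation. A locally linear estimator of $p$ parameters has
standardized sensitivity at least $\sqrt p$ \citep{HRRS1986}, and \cite{HS1993} compared a bound of this
kind with the minimax bias. For a normal mean with known covariance, \cite{CHLLN2023} obtained
minimax testing rates under adversarial contamination. These results leave our question open, because
the source of the loss changes with the model. For a normal mean the total variation distance is
locally Euclidean, but linear estimators are too sensitive. In a multinomial model the cell frequencies
are linear and lose nothing, but the distance is not Euclidean.
As we shall see, nuisance parameters can remove both difficulties.

In this paper we determine how many nuisance parameters this takes. With $r$ restrictions on
$p$ parameters, every quadratic test in every regular model loses a factor of at least
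$c\sqrt{r/\log(ep/r)}$. We find the order of the least possible loss for all $r$ and $p$,
and its exact asymptotic value as $r\to\infty$ when $p=r$ and when $p/r\to\infty$.
All the results are local: the model and the null point are fixed while the contamination
proportion tends to zero.

The proofs turn a test into a linear image of the unit ball of a subspace of $L_1$.
When this subspace is $\ell_1^p$, the order of the geometric bound that we need is known from
\cite{Carl1985}, who used an idea of Maurey, and from \cite{BF1988}, \cite{CP1988} and \cite{Gluskin1989}.
For general subspaces we combine the change of density of \cite{Lewis1978} with an entropy
estimate in the manner of \cite{BLM1989}. The phenomenon is a quantitative relative of
Grothendieck's theorem and of its extension to quotients of $L_1$ by Kislyakov and Pisier;
see \cite{Pisier1986}. All the proofs are collected in the supplement that follows Section~\ref{SEC:example}.

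\section{The Robustness Loss of a Test Statistic}
\label{SEC:loss}

\subsection{Definition and the Information Limit}

Let the observations be independent and identically distributed on an arbitrary sample space,
modelled by distributions $F_\theta$ with densities $f_\theta$, $\theta\in\Theta\subseteq\R^p$.
The null hypothesis is $\Theta_0=\{\theta:h(\theta)=0\}$, where $h$ takes values in $\R^r$ and $1\le r\le p$.
Fix $\theta_0\in\Theta_0$ in the interior of $\Theta$ and put $F=F_{\theta_0}$.
Expectations of functions of an observation are taken under $F$. We assume the following throughout.
\begin{enumerate}
\item[(A1)] There is a score vector $u$, with components linearly independent in $L_1(F)$, such that
$\int|f_{\theta_0+\Delta}-f_{\theta_0}-u_\Delta f_{\theta_0}|=o(|\Delta|)$, where $u_\Delta=\Delta^Tu$.
\item[(A2)] The function $h$ is continuously differentiable, and the $p\times r$ matrix
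$H=\partial h(\theta_0)/\partial\theta$ has rank $r$.
\end{enumerate}
Here $|\cdot|$ is the Euclidean norm. The letters $c$ and $C$ denote positive absolute constants,
and $\asymp$ denotes equality up to such constants. We write $\cb_r$ for the mean length of a standard
normal vector in $\R^r$, so that $\cb_r\asymp\sqrt r$ and $\cb_r/\sqrt r\to1$.

To first order, the total variation distance of $F_{\theta_0+\eps\Delta}$ from the nearby null
distributions is $\eps\,d(H^T\Delta)$, where $d$ is the norm on $\R^r$ given by
\begin{equation*}
d(t)=\tfrac12\min\{E|u_\Delta| : H^T\Delta=t\}.
\end{equation*}
Let $\mathcal N_\eps(\theta)$ be the set of distributions $(1-\eps)F_\theta+\eps G$ with $G$ arbitrary.
As in influence function analysis, we identify a test statistic with a functional $T$ whose large
values lead to rejection.

\begin{definition}
The functional $T$ \emph{separates} $\Delta\in\R^p$ if, for every $R>0$ and all sufficiently small $\eps>0$,
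\begin{equation*}
\inf_{P\in\mathcal N_\eps(\theta_0+\eps\Delta)}T(P)\;>\;
\sup_{\theta\in\Theta_0,\ |\theta-\theta_0|\le R\eps}\ \ \sup_{P\in\mathcal N_\eps(\theta)}T(P).
\end{equation*}
Its \emph{loss} is $\Lambda(T)=\sup\{d(H^T\Delta): T\mbox{ does not separate }\Delta\}$.
\end{definition}

Separation means that some critical value, which may depend on $\eps$, lies above the contaminated
null and below the contaminated alternative. This is a local combination of the level and power
breakdown criteria of \cite{HSP1990}. The next statement is a form of the known information limit.
It shows that $\Lambda(T)$ is the factor by which $T$ falls short of the best test.

\begin{proposition}\label{PROP:limit}
Every functional has $\Lambda(T)\ge1$. For each $\delta>0$, some maximum of finitely many
averages of bounded functions has $\Lambda(T)\le1+\delta$.
\end{proposition}

\subsection{Quadratic Statistics}

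Let $\wedge_y$ be the point mass at $y$, and put
$P_{\eps,\Delta,y}=(1-\eps)F_{\theta_0+\eps\Delta}+\eps\wedge_y$.
Let $X$ and $X'$ be independent with distribution $F$.

\begin{definition}\label{DEF:quad}
The functional $T$ is \emph{quadratic} if there are a symmetric measurable kernel $Q$ and a
positive definite $r\times r$ matrix $W$ such that, for all $\Delta$ and $y$ and with $t=H^T\Delta$,
\begin{gather}
E[Q(X,X')u_\Delta(X)u_\Delta(X')]=t^TWt,\label{EQ:noncentral}\\
T(P_{\eps,\Delta,y})=\eps^2\left\{t^TWt+2E[Q(X,y)u_\Delta(X)]+Q(y,y)\right\}+o(\eps^2),\label{EQ:expansion}
\end{gather}
the expectations being absolutely convergent.
\end{definition}

Equation (\ref{EQ:expansion}) is the second-order von Mises expansion of a statistic whose first-order
influence function vanishes, and $2Q(y,y)$ is its second-order influence function.
Equation (\ref{EQ:noncentral}) is the non-degeneracy condition: the statistic responds to exactly those
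local shifts that leave the null. The kernel may be unbounded, indefinite or of infinite rank.

Suppose that the restricted and unrestricted estimators in the SDT have their usual first-order expansions,
and that the Hessian $A_\gamma$ of the divergence is positive definite. Then the SDT is quadratic, with
\begin{equation}\label{EQ:SDT}
Q(x,y)=\tfrac12D_\beta(x)^TA_\gamma D_\beta(y),
\end{equation}
where $D_\beta$ is the difference of the two influence functions \citep[Section 4.1]{GB2015}.
Under the corresponding expansions, robust Wald, score and likelihood ratio type statistics are also quadratic.

\section{The Loss of Quadratic Tests for Composite Hypotheses}
\label{SEC:main}

For a given model, hypothesis and null point, let $\Lq$ be the infimum of $\Lambda(T)$ over all quadratic $T$.
We start with bounds that depend only on $r$ and $p$.

\begin{theorem}\label{THM:every}
Under (A1) and (A2), the following hold.
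\begin{enumerate}
\item[(i)] $\displaystyle c\sqrt{\frac{r}{\log(ep/r)}}\le\Lq\le2\sqrt r$.
\item[(ii)] Let $U$ be one coordinate of a uniform random unit vector in $\R^r$, and let $\zeta=|U|/(1+|U|)$.
Then, for every $a\ge0$,
\begin{equation*}
\Lq\ge\frac{1}{2\{a+p\,E(\zeta-a)_+\}}.
\end{equation*}
In particular, $\Lq>1$ whenever $r\ge2$.
\end{enumerate}
\end{theorem}

Thus no quadratic test of two or more restrictions reaches the information limit in a regular parametric model.
A loss of at most $M$ requires $p\ge r\exp(c^2r/M^2-1)$.
When $p/r$ is bounded, the best loss has order $\sqrt r$ in every model.
For instance, independence in a two-way table has $p\le3r$, so that $\Lq\asymp\sqrt r$
for all positive marginal probabilities.

Now let $\Lambda^*(r,p)$ be the infimum of $\Lq$ over all models, hypotheses and null points that satisfy
(A1) and (A2) with the given $r$ and $p$. Our main result evaluates this quantity.

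\begin{theorem}\label{THM:sharp}
\begin{enumerate}
\item[(i)] For all $1\le r\le p$, we have
$\Lambda^*(r,p)\asymp1+\sqrt{r/\log(ep/r)}$.
\item[(ii)] If $r\to\infty$ and $p/r\to\infty$, at any relative rate, then
\begin{equation}\label{EQ:main}
\Lambda^*(r,p)=\frac{1+o(1)}{2}\left(1+\frac1{\sqrt{1-(r/p)^{2/r}}}\right).
\end{equation}
\item[(iii)] If $r\to\infty$, then $\Lambda^*(r,r)=(1+o(1))\sqrt{r/(2\pi)}$.
\end{enumerate}
The upper bounds in (i) and (ii) are achieved by linear hypotheses in discrete models with $2p$ cells.
\end{theorem}

When $\log p=o(r)$, the right side of (\ref{EQ:main}) is asymptotic to $\sqrt{r/\{8\log(p/r)\}}$.
It tends to one exactly when $(\log p)/r\to\infty$.
When $p/r$ tends to a finite limit greater than one, we have found the order of $\Lambda^*$
but not the constant.

Nuisance parameters can reduce the order of the loss only if some scores have a standard deviation
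much larger than their mean absolute value.

\begin{proposition}\label{PROP:moment}
If also $(Eu_\Delta^2)^{1/2}\le s\,E|u_\Delta|$ for all $\Delta$, then
$\Lq\ge\cb_r/(2+4\sqrt{\log s})$, whatever the value of $p$.
In particular, $\cb_r/8\le\Lq\le2\sqrt r$ for any $r$ restrictions satisfying (A2) on the mean and
covariance matrix of a non-singular normal distribution of any dimension.
\end{proposition}

\section{Robustness under Contiguous Contamination and for Other Norms}

\subsection{Level and Power under Contiguous Contamination}

Level and power influence functions are computed with contamination $\eps/\sqrt n$ at sample size $n$.
The lower bound has a version in this setting which needs an expansion of the statistic only at the model.

\begin{theorem}\label{THM:contiguous}
Assume (A1), (A2) and differentiability in quadratic mean at $\theta_0$. Suppose that, under $F$,
\begin{equation*}
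T_n=\Big|n^{-1/2}\sum_{i=1}^n\psi(X_i)\Big|^2+o_P(1).
\end{equation*}
Here $\psi$ is a square integrable finite-dimensional vector with $E\psi=0$ and
$E[\psi u_\Delta]=LH^T\Delta$ for an injective matrix $L$.
Then there are a vector $\Delta$ with $d(H^T\Delta)\ge c\sqrt{r/\log(ep/r)}$, a distribution $G$
and a number $a>0$ such that
\begin{align*}
\lim_{\eps\to\infty}\lim_{n\to\infty}P_{(1-\eps/\sqrt n)F+(\eps/\sqrt n)G}\,(T_n>a\eps^2)&=1,\\
\lim_{\eps\to\infty}\lim_{n\to\infty}P_{\theta_0+\eps\Delta/\sqrt n}\,(T_n>a\eps^2)&=0.
\end{align*}
\end{theorem}

For large $\eps$, a critical value that protects the level against $G$ therefore leaves almost no power
at this alternative, although the alternative itself is uncontaminated.

\subsection{Tests Based on Other Norms}

One may try to avoid the loss by combining averages through a non-Euclidean norm.
We say that a separable Banach space $Y$ has \emph{constant} $\tau\ge1$ if
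\begin{equation}\label{EQ:type}
E\Big\|\sum_i\xi_i\Big\|^2\le\tau^2\sum_iE\|\xi_i\|^2
\end{equation}
for all finite sequences of independent centred random vectors in $Y$.
One can take $\tau=1$ for Hilbert spaces, $\tau^2=q-1$ for $L_q$ with $q\ge2$, and $\tau^2=2e\log M$ for the
maximum norm on $\R^M$ with $M\ge3$ \citep{DGVW2010}.

Call $T$ a \emph{norm statistic with constant $\tau$} if, for all $\Delta$ and $y$,
\begin{equation}\label{EQ:normstat}
T(F_{\theta_0+\eps\Delta})=\eps\|LH^T\Delta\|+o(\eps),\qquad
T(P_{\eps,0,y})=\eps\|\psi(y)\|+o(\eps).
\end{equation}
Here $\psi$ is a measurable map into such a space, the linear map $L:\R^r\to Y$ is injective, and
$E\psi=0$ and $E[\psi u_\Delta]=LH^T\Delta$ as Bochner integrals.
The basic example is $T(P)=\|\int\psi\,dP\|$ with $\psi$ bounded.
Let $\Lambda_\tau$ be the infimum of the losses of these statistics.

\begin{theorem}\label{THM:norms}
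Under (A1) and (A2), for every $\tau\ge1$,
\begin{equation*}
\frac c\tau\sqrt{\frac r{\log(ep/r)}}\le\Lambda_\tau\le C\Big(1+\frac{\sqrt r}{\tau}\Big).
\end{equation*}
The infimum of $\Lambda_\tau$ over all such models and hypotheses with the given $r$ and $p$ is,
up to absolute constants, $1+\tau^{-1}\sqrt{r/\log(ep/r)}$.
\end{theorem}

For example, a test that rejects when the largest of $M\ge3$ absolute averages is large can have bounded loss
only if $\log M\cdot\log(ep/r)$ is at least of order $r$.

\section{Example: A Normal Mean Vector with Unknown Variance}
\label{SEC:example}

Take the model $N_q(\mu,\sigma^2I)$ and the hypothesis $\mu_1=\cdots=\mu_r=0$, where $r\le q$.
The remaining means and $\sigma$ are nuisance parameters. The example of \cite{GB2015} is the case $q=r=1$.
Write $x_{(r)}$ for the first $r$ coordinates of $x$, and put
\begin{equation*}
\kappa_r=\sqrt{2/\pi}\;r/\cb_r .
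\end{equation*}

\begin{theorem}\label{THM:normal}
In this model $\Lq=\kappa_r$. This value is attained by the spatial sign statistic
$\big|\int x_{(r)}/|x_{(r)}|\,dP\big|^2$. An SDT with expansion (\ref{EQ:SDT}), based on minimum
density power divergence estimators with $\beta>0$, has loss at least
\begin{equation}\label{EQ:SDTloss}
\sqrt{\frac{2(1+\beta)^{q+2}}{\pi e\beta}}\;>\;\sqrt{\frac{2(q+1)}\pi},
\end{equation}
whatever the divergence parameters $\gamma$ and $\lambda$.
\end{theorem}

\begin{table}[h]
\centering
\caption{The best quadratic loss and the smallest value of the bound (\ref{EQ:SDTloss}), for $r=q$}
\begin{tabular}{l rrrrr}\hline
$r=q$ & 1 & 2 & 3 & 10 & 100\\\hline\hline
Best quadratic test & 1.00 & 1.27 & 1.50 & 2.59 & 8.00\\
Lower bound for the SDT & 1.26 & 1.49 & 1.69 & 2.71 & 8.04\\\hline
\end{tabular}
\label{TAB:normal}
\end{table}

For large $r=q$, the two rows of Table~\ref{TAB:normal} nearly agree, so almost all of the bound for the SDT
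is shared by every quadratic test. The situation is different when $r$ is much smaller than $q$,
since (\ref{EQ:SDTloss}) depends on $q$ alone. With $r=1$ and $q=100$, the sign test has loss one
and every such SDT has loss above eight.

\section*{Supplement: Proofs}

We write $B^r$ for the closed Euclidean unit ball of $\R^r$, and $\mathcal E=\{u_\Delta:\Delta\in\R^p\}$.
Note that (A1) gives $Eu=0$.

\subsection*{S.1. Bounded scores and the information limit}

Let $\xi$ be a linear functional on $\R^r$ with $|\xi(t)|\le d(t)$ for all $t$.
The functional $u_\Delta\mapsto\xi(H^T\Delta)$ has norm at most $1/2$ on $\mathcal E\subset L_1(F)$.
By the Hahn--Banach theorem and $Eu=0$, there is a function $g_\xi$ with
\begin{equation}\label{EQ:dual}
0\le g_\xi\le1,\qquad E[g_\xi u_\Delta]=\xi(H^T\Delta)\quad\mbox{for all }\Delta .
\end{equation}
By (A2), $H^T(\theta-\theta_0)=o(|\theta-\theta_0|)$ on $\Theta_0$.
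Moreover, every $\Delta_0$ with $H^T\Delta_0=0$ is the velocity of a curve in $\Theta_0$ starting at $\theta_0$.

\begin{proof}[Proof of Proposition \ref{PROP:limit}]
Suppose that $d(H^T\Delta)<1$. Choose $\Delta_0$ with $H^T\Delta_0=0$ and $E|u_{\Delta-\Delta_0}|<2$,
and a null curve $\theta_\eps=\theta_0+\eps\Delta_0+o(\eps)$. By (A1), the function
$(1-\eps)\max(f_{\theta_0+\eps\Delta},f_{\theta_\eps})$ has integral at most one for small $\eps$.
Any distribution dominating it belongs to both $\mathcal N_\eps(\theta_0+\eps\Delta)$ and
$\mathcal N_\eps(\theta_\eps)$. Hence no functional separates $\Delta$, and $\Lambda(T)\ge1$.

For the second claim, choose finitely many non-zero functionals $\xi_j$ as above with
$\max_j\xi_j(t)\ge d(t)/(1+\delta)$ for all $t$. Put $g_j=g_{\xi_j}$. Then $Eg_j<1$, and we may define
\begin{equation*}
T(P)=\max_j\frac{\int g_j\,dP-Eg_j}{1-Eg_j}.
\end{equation*}
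On the null neighbourhoods with $|\theta-\theta_0|\le R\eps$, we have $T\le\eps+o(\eps)$ uniformly.
On $\mathcal N_\eps(\theta_0+\eps\Delta)$, we have uniformly
\begin{equation*}
T\ge\eps\max_j\frac{\xi_j(H^T\Delta)-Eg_j}{1-Eg_j}+o(\eps).
\end{equation*}
The last maximum exceeds one when $d(H^T\Delta)>1+\delta$.
\end{proof}

All our other upper bounds use the following lemma.

\begin{lemma}\label{LEM:upper}
Let $\psi$ take values in the unit ball of a finite-dimensional normed space, with $E\psi=0$ and
$E[\psi u_\Delta]=LH^T\Delta$ for an injective $L$. Let $T(P)=\|\int\psi\,dP\|$.
If $T$ does not separate $\Delta$, then $\|LH^T\Delta+z\|\le1$ for some $z$ in the closed convex hull
of the range of $\psi$. In particular, $\|LH^T\Delta\|\le2$.
If the norm is Euclidean, then $T^2$ is quadratic and has the same loss as $T$.
\end{lemma}

\begin{proof}
By (A1) and (A2), $\int\psi\,dP$ equals $\eps\int\psi\,dG+o(\eps)$ on the null neighbourhoods with
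$|\theta-\theta_0|\le R\eps$. It equals $\eps(LH^T\Delta+\int\psi\,dG)+o(\eps)$ on the alternative neighbourhood.
Both remainders are uniform. So $T$ separates $\Delta$ if $\min_z\|LH^T\Delta+z\|>1$.
For the last claim take $Q(x,y)=\ip{\psi(x)}{\psi(y)}$.
\end{proof}

\begin{lemma}\label{LEM:design}
Let $m\ge1$ be an integer and $D=\binom{r+m-1}{m}$. In every model there is a statistic as in
Lemma~\ref{LEM:upper}, with an $L_{2m}$ norm, whose loss is at most $2D^{1/(2m)}$.
\end{lemma}

\begin{proof}
We use the tensor power argument of \cite{Barvinok2003}. The theorem of \cite{KW1960} states that,
for a $D$-dimensional space of continuous functions on a compact set, there is a finitely supported
probability measure $\Pi$ such that $\sup v^2\le D\int v^2d\Pi$ for all $v$ in the space.
Apply it to the homogeneous polynomials of degree $m$ on the dual unit ball of $d$.
Taking $v(\xi)=\xi(t)^m$ gives
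\begin{equation*}
d(t)\le D^{1/(2m)}\|Lt\|_{L_{2m}(\Pi)},\qquad\mbox{where }(Lt)(\xi)=\xi(t).
\end{equation*}
Now apply Lemma~\ref{LEM:upper} to $\psi(x)(\xi)=g_\xi(x)-Eg_\xi$, using (\ref{EQ:dual}).
\end{proof}

\subsection*{S.2. From a quadratic statistic to a convex body}

Let $T$ be quadratic with $\Lambda=\Lambda(T)<\infty$, and let $K=\{t:d(t)\le1/2\}$.
Choose a linear map $t\mapsto\Delta(t)$ with $H^T\Delta(t)=t$. Define $\psi$, with values in $\R^r$, by
\begin{equation*}
t^TW\psi(y)=E[Q(X,y)u_{\Delta(t)}(X)]\quad\mbox{for all }t.
\end{equation*}
Polarization of (\ref{EQ:noncentral}) and Fubini's theorem give
\begin{equation}\label{EQ:body}
E[\psi u_\Delta]=H^T\Delta,\qquad\mbox{and hence}\qquad
K=\{E[\psi f]:f\in\mathcal E,\ E|f|\le1\}.
\end{equation}
Write $|t|_W^2=t^TWt$. Contaminate the alternative and the null at the same point $y$. By (\ref{EQ:expansion}),
\begin{equation*}
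T(P_{\eps,\Delta(t),y})-T(P_{\eps,0,y})=\eps^2\left\{|t+\psi(y)|_W^2-|\psi(y)|_W^2\right\}+o(\eps^2).
\end{equation*}
So $T$ does not separate $\Delta(t)$ if $|t+\psi(y)|_W<|\psi(y)|_W$.
By continuity, $d(t)\le\Lambda$ on the corresponding closed ellipsoid; this is trivial if $\psi(y)=0$.
The choice $t=-2\psi(y)$ gives
\begin{equation}\label{EQ:reflect}
2\,d(\psi(y))\le\Lambda\quad\mbox{for all }y.
\end{equation}

Replacing $h$ by $W^{1/2}h$ changes neither the hypothesis nor the loss, so we may assume $W=I$.
We do so in all the lower bounds for quadratic statistics, except in the proof of Theorem~\ref{THM:normal}.
Since $K$ is symmetric, we obtain
\begin{equation}\label{EQ:balls}
\pm\psi(y)+|\psi(y)|B^r\subseteq2\Lambda K\quad\mbox{for all }y.
\end{equation}
Thus $b=\sup|\psi|$ is finite, and it is positive by (\ref{EQ:body}). Convexity of $K$ now gives
\begin{equation}\label{EQ:inradius}
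\frac1{2\Lambda}B^r\subseteq\frac1bK=\{E[\phi f]:f\in\mathcal E,\ E|f|\le1\},
\qquad\mbox{where }\phi=\psi/b .
\end{equation}

\subsection*{S.3. Images of the unit ball of a score space}

We first carry out the change of density of \cite{Lewis1978}.
By (A1), $A\mapsto E|Au|$ is a norm on $p\times p$ matrices, so it attains a minimum on $\{\det A=1\}$.
Let $v=Au$ for a minimizer. Differentiating along $e^{sM}A$, for matrices $M$ of trace zero, gives
$E[vv^T/|v|]=(E|v|/p)I$. Points with $v=0$ can be ignored, since all scores vanish there. Define
\begin{equation*}
w=|v|/E|v|,\qquad d\nu=w\,dF,\qquad e_i=\sqrt p\,v_i/|v| .
\end{equation*}
Then $\nu$ is a probability measure, the $e_i$ are orthonormal in $L_2(\nu)$, and $\sum_ie_i^2=p$.
The map $f\mapsto f/w$ takes $\mathcal E$ onto the span of the $e_i$.
It preserves $L_1$ norms, and $E[\phi f]=\int\phi\,(f/w)\,d\nu$ for every bounded $\phi$.

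Let $\mathcal B$ be the $L_1(\nu)$ unit ball of this span. From now on $\|\cdot\|_1$, $\|\cdot\|_2$ and
$\|\cdot\|_\infty$ refer to $\nu$. For $f\in\mathcal B$ we have
$\|f\|_\infty^2\le p\|f\|_2^2\le p\|f\|_\infty$, and therefore
\begin{equation}\label{EQ:sup}
\|f\|_\infty\le p,\qquad\|f\|_2\le\sqrt p .
\end{equation}

We use two classical inequalities for a standard normal vector $g$; see \cite{Pisier1989}.
Sudakov's inequality states that $E\max_i\ip g{x_i}\ge c\sigma\sqrt{\log M}$ when
$x_1,\ldots,x_M$ are at mutual distances at least $\sigma$.
Urysohn's inequality states that a bounded convex set $V\subset\R^r$ satisfies
\begin{equation*}
(\mathrm{vol}\,V/\mathrm{vol}\,B^r)^{1/r}\le E\sup_{x\in V}\ip gx\big/\cb_r .
\end{equation*}

\begin{lemma}\label{LEM:width}
Let $\nu$ be any probability measure, let $\phi$ take values in a Euclidean unit ball, and put
$Z=\ip g\phi$. For $a>0$ and $s\ge1$,
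\begin{equation*}
E\sup\Big\{\int fZ\,d\nu:\|f\|_1\le a,\ \|f\|_2\le as\Big\}\le a\big(1+2\sqrt{\log s}\big).
\end{equation*}
\end{lemma}

\begin{proof}
For $x\ge0$, each integral is at most $ax+as\|(|Z|-x)_+\|_2$.
At every sample point, $Z$ is centred normal with variance at most one, so
$E(|Z|-x)_+^2\le e^{-x^2/2}$. Apply Jensen's inequality and take $x=2\sqrt{\log s}$.
\end{proof}

The next lemma is responsible for the appearance of $p/r$ in place of $p$.

\begin{lemma}\label{LEM:cover}
Put $\omega=ep/r$. For each $\delta\in(0,1]$ there is $C_\delta\ge1$, depending only on $\delta$, such that
$\mathcal B$ is covered by at most $e^{\delta r}$ translates of
\begin{equation*}
\mathcal D=\{f\in L_2(\nu):\|f\|_1\le1+\delta,\ \|f\|_2^2\le C_\delta\,\omega\log\omega\}.
\end{equation*}
\end{lemma}

\begin{proof}
Let $\sigma\ge2$ and $f_0\in\mathcal B$. Suppose that $M$ points of $\mathcal B$ lie within $L_2$ distance
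$2\sigma$ of $f_0$ and at mutual distances at least $\sigma$. Their differences from $f_0$ have $L_1$ norm
at most $2$. Apply Sudakov's inequality in the span of the $e_i$, and then Lemma~\ref{LEM:width} with
$\phi=(e_1,\ldots,e_p)/\sqrt p$. This gives
\begin{equation*}
c\sigma\sqrt{\log M}\le2\sqrt p\,\big(1+2\sqrt{\log\sigma}\big).
\end{equation*}
Hence the part of $\mathcal B$ within $2\sigma$ of $f_0$ is covered by at most
$\exp(Cp\,\sigma^{-2}\log\sigma)$ balls of radius $\sigma$ with centres in $\mathcal B$.

Fix $s\ge2$. By (\ref{EQ:sup}), $\mathcal B$ lies in a single ball of radius $2^Js$ for some $J$.
Use the preceding bound successively with $\sigma=2^{J-1}s,\ldots,2s,s$, and add the exponents.
It follows that $\mathcal B$ is covered by at most $\exp(Cp\,s^{-2}\log s)$ balls of radius $s$,
with centres $f_i\in\mathcal B$. Take $s^2=C'_\delta\,\omega\log\omega$. The exponent is then at most
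$Cr(2+\log C'_\delta)/C'_\delta$, which is at most $\delta r$ for large $C'_\delta$.

Finally put $\Omega_i=\{|f_i|>s^2/\delta^2\}$, so that $\nu(\Omega_i)\le\delta^2/s^2$.
If $f\in\mathcal B$ and $\|f-f_i\|_2\le s$, then
\begin{align*}
\|f-f_i1_{\Omega_i}\|_1&\le\|f\|_1+\|(f-f_i)1_{\Omega_i}\|_1\le1+\delta,\\
\|f-f_i1_{\Omega_i}\|_2&\le s+\|f_i1_{\Omega_i^c}\|_2\le s+s/\delta .
\end{align*}
So the translates by $f_i1_{\Omega_i}$ cover $\mathcal B$ if $C_\delta=(1+1/\delta)^2C'_\delta$.
\end{proof}

\begin{lemma}\label{LEM:image}
Let $\phi$ take values in the unit ball of a space $Y$ with constant $\tau$. Suppose that
$\{E[\phi f]:f\in\mathcal E,\ E|f|\le1\}$ contains the centred ball of radius $\rho$ of an
$r$-dimensional subspace of $Y$. Then
\begin{equation}\label{EQ:rhotype}
\rho\le C\tau\sqrt{\frac{\log\omega}{r}} .
\end{equation}
If $Y$ is the Euclidean space $\R^r$, then for every $\delta\in(0,1]$,
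\begin{equation}\label{EQ:rhosharp}
\rho\,\cb_r\le e^\delta(1+\delta)\Big(1+\sqrt{2\log(C_\delta\,\omega\log\omega)}\Big).
\end{equation}
\end{lemma}

\begin{proof}
Put $Sf=\int\phi f\,d\nu$. The set in the statement is $S\mathcal B$.
By Lemma~\ref{LEM:cover}, it is covered by at most $e^{\delta r}$ translates of $S\mathcal D$.
In the Euclidean case this gives $\rho^r\,\mathrm{vol}\,B^r\le e^{\delta r}\,\mathrm{vol}\,S\mathcal D$.
Urysohn's inequality and Lemma~\ref{LEM:width} now yield (\ref{EQ:rhosharp}).

For (\ref{EQ:rhotype}), fix $\delta=1/10$ and $A=C_\delta\,\omega\log\omega$. Let $k\ge1$ be an integer.
We claim that a subset of $S\mathcal D$ with mutual distances above $14\tau/\sqrt k$ has at most
$2(5A)^{8k}$ points. The argument is Maurey's empirical method, applied with a common random sample.

Draw $x_1,\ldots,x_n$ independently from $\nu$, where $n=\lceil Ak\rceil$.
For $f\in\mathcal D$, round each $a_j=kf(x_j)/n$ independently to an adjacent integer $m_j$ with
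conditional mean $a_j$. Given $x_j$, the mean of $|m_j|$ is $|a_j|$, and the mean of $m_j^2$ is at most
$a_j^2+|a_j|$. Hence
\begin{equation*}
E\sum_j|m_j|\le2k,\qquad E\sum_jm_j^2\le k^2A/n+2k\le3k .
\end{equation*}
The vector $\widehat S=k^{-1}\sum_jm_j\phi(x_j)$ has mean $Sf$.
Centring a summand multiplies its second moment by at most four, so (\ref{EQ:type}) gives
$E\|\widehat S-Sf\|^2\le12\tau^2/k$. By Markov's inequality, with probability at least $1/2$,
\begin{equation}\label{EQ:success}
\|\widehat S-Sf\|\le7\tau/\sqrt k\qquad\mbox{and}\qquad\sum_j|m_j|\le8k .
\end{equation}
Now take $M$ points of $S\mathcal D$ with mutual distances above $14\tau/\sqrt k$, and use the same sample
for all of them. For some outcome, (\ref{EQ:success}) holds for at least $M/2$ of the points.
These points must have distinct integer vectors $(m_j)$. The number of available vectors is at most
$\binom{2n+8k}{8k}\le(5A)^{8k}$, which proves the claim.

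By comparison of volumes, the ball of radius $\rho$ contains at least $2^r$ points with mutual distances
above $\rho/2$. One translate of $S\mathcal D$ contains at least $2^re^{-r/10}\ge e^{r/2}$ of them.
Take $k=\lfloor r/(20\log(5A))\rfloor$. If $k\ge1$, then $r\ge20$ and
$2(5A)^{8k}\le2e^{2r/5}<e^{r/2}$. The claim therefore forces
\begin{equation*}
\rho\le28\tau/\sqrt k\le28\tau\sqrt{40\log(5A)/r}.
\end{equation*}
If $k=0$, the final bound still holds, because $\rho\le1$.
Since $\log(5A)\le C\log\omega$, this proves (\ref{EQ:rhotype}).
\end{proof}

\subsection*{S.4. Bounds valid in every model}

\begin{proof}[Proof of Theorem \ref{THM:every}]
The lower bound in (i) follows from (\ref{EQ:inradius}) and (\ref{EQ:rhotype}).
The upper bound is Lemma~\ref{LEM:design} with $m=1$, together with the last claim of Lemma~\ref{LEM:upper}.

For (ii), use the notation of S.2. Fix a unit vector $z\in\R^r$ and put $h_K=\max_{t\in K}\ip tz>0$. Define
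\begin{equation*}
\zeta_z(y)=\frac{|\ip{\psi(y)}z|}{|\ip{\psi(y)}z|+|\psi(y)|},
\end{equation*}
with value zero where $\psi(y)=0$. By (\ref{EQ:balls}), the denominator is at most $2\Lambda h_K$.
Thus $|\ip\psi z|\le2\Lambda h_K\zeta_z$.
By (\ref{EQ:body}), $h_K=\int f\ip\psi z\,d\nu$ for some $f\in\mathcal B$.
Dividing by $h_K$ and using (\ref{EQ:sup}), we get
\begin{equation*}
1\le2\Lambda\int|f|\zeta_z\,d\nu\le2\Lambda\Big\{a+p\int(\zeta_z-a)_+\,d\nu\Big\}.
\end{equation*}
Average over a uniform $z$. Whenever $\psi(y)\ne0$, the variable $\zeta_z(y)$ has the distribution of $\zeta$,
and the bound follows.

If $r\ge2$, then $\zeta<1/2$ almost surely. Choose $a<1/2$ with $p\,P(\zeta>a)<1$.
Then $a+pE(\zeta-a)_+<1/2$, and so $\Lq>1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{PROP:moment}]
Take the expected supremum of $\ip g\cdot$ over both sides of (\ref{EQ:inradius}).
Lemma~\ref{LEM:width} with $\nu=F$ gives $\cb_r/(2\Lambda)\le1+2\sqrt{\log s}$.
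Normal scores are polynomials of degree at most two. They satisfy $\|f\|_4\le3\|f\|_2$ by Gaussian
hypercontractivity \citep[Chapter 5]{Janson1997}, and hence $\|f\|_2\le9\|f\|_1$ by H\"older's inequality.
Finally, $2+4\sqrt{\log9}<8$.
\end{proof}

\subsection*{S.5. Extremal models and the proof of Theorem \ref{THM:sharp}}

Let $z_1,\ldots,z_p\in B^r$ span $\R^r$. On the sample space $\{1,\ldots,p\}\times\{-1,1\}$, define
\begin{equation*}
f_\theta(i,s)=\frac{1+s\theta_i}{2p},\qquad h(\theta)=\frac1p\sum_{i=1}^p\theta_iz_i,\qquad\psi(i,s)=sz_i,
\end{equation*}
with $\Theta=(-1,1)^p$ and null point $\theta=0$. Then $E|u_\Delta|=p^{-1}\sum_i|\Delta_i|$ and
$E[\psi u_\Delta]=H^T\Delta$. Therefore $\{d\le1/2\}$ is the convex hull of the points $\pm z_i$.

Suppose that $N$ unit vectors in $\R^b$ have a symmetric convex hull containing $\rho B^b$.
Let $m=\lceil r/b\rceil$, and suppose that $mN\le p$. Place one copy of these vectors in each of the $m$
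coordinate blocks of $\R^{mb}$. Project onto the first $r$ coordinates, and add zero vectors to obtain
$z_1,\ldots,z_p$. If $t_1,\ldots,t_m$ are the blocks of $t\in\R^r$, then
\begin{equation}\label{EQ:blocks}
d(t)\le\frac1{2\rho}\sum_{j=1}^m|t_j|\le\frac{\sqrt m}{2\rho}|t| .
\end{equation}
Also $d\le1/2$ on the convex hull of the range of $\psi$. Lemma~\ref{LEM:upper} thus gives
\begin{equation}\label{EQ:construct}
\Lambda^*(r,p)\le\frac12+\frac{\sqrt m}{2\rho}.
\end{equation}

\begin{proof}[Proof of part (i)]
The lower bound follows from Proposition~\ref{PROP:limit} and Theorem~\ref{THM:every}.
If $p<3r$, take $b=N=1$. Otherwise take $b=\lfloor\log_3(p/r)\rfloor$ and a maximal set of unit vectors in
$\R^b$ with mutual distances above one. This set has $N\le3^b\le p/r$ points, and every unit vector has
inner product at least $1/2$ with one of them. In both cases we may take
\begin{equation}\label{EQ:coarse}
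\rho=\tfrac12,\qquad mN\le p,\qquad m\le1+Cr/\log(ep/r).
\end{equation}
Now apply (\ref{EQ:construct}).
\end{proof}

\begin{proof}[Proof of part (ii)]
For $b\ge3$, a coordinate of a uniform unit vector in $\R^b$ has density $c_b(1-x^2)^{(b-3)/2}$,
where $1/2\le c_b\le\sqrt b/2$. Let $\rho+2/b<1$. The coordinate exceeds $\rho+1/b$ with probability at least
$(2b)^{-1}\{1-(\rho+2/b)^2\}^{b/2}$. The sphere has a $(1/b)$-net of at most $(3b)^b$ points.
Draw $N$ independent uniform unit vectors and take a union bound over the net.
With positive probability their symmetric convex hull contains $\rho B^b$, provided that
\begin{equation}\label{EQ:random}
N\{1-(\rho+2/b)^2\}^{b/2}>2b^2\log(3b).
\end{equation}

Put $\ell=\log(p/r)$, so that $\ell\to\infty$. By passing to subsequences, it suffices to treat the case
$\ell/r\to\eta\in[0,\infty]$.

Suppose first that $\eta=0$. The right side of (\ref{EQ:main}) is asymptotic to $\sqrt{r/(8\ell)}$.
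For fixed $\delta$ we have $\log(C_\delta\,\omega\log\omega)\sim\ell$.
So (\ref{EQ:inradius}) and (\ref{EQ:rhosharp}) give
\begin{equation*}
\Lambda^*(r,p)\ge\frac{1+o(1)}{e^\delta(1+\delta)}\sqrt{\frac r{8\ell}} .
\end{equation*}
For the upper bound, fix $\delta\in(0,1)$ and take
\begin{equation*}
b=\big\lceil\min(\ell^2,\sqrt{\ell r})\big\rceil,\qquad N=\lfloor p/r\rfloor,\qquad
\rho=(1-\delta)\sqrt{2\ell/b}.
\end{equation*}
Then $\ell=o(b)$, $b=o(r)$ and $\log b=o(\ell)$. The left side of (\ref{EQ:random}) is
$\exp\{(1-(1-\delta)^2+o(1))\ell\}$, so (\ref{EQ:random}) eventually holds.
Also $mN\le p$ and $mb\sim r$. Hence (\ref{EQ:construct}) gives
\begin{equation*}
\Lambda^*(r,p)\le\frac{1+o(1)}{1-\delta}\sqrt{\frac r{8\ell}} .
\end{equation*}
Letting $\delta\to0$ completes this case.

Suppose next that $\eta>0$, so that $(\log p)/r\to\eta$. Put $\rho_\eta=\sqrt{1-e^{-2\eta}}$.
We must show that $\Lambda^*\to(1+1/\rho_\eta)/2$.
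For fixed $\rho<\rho_\eta$, condition (\ref{EQ:random}) eventually holds with $b=r$ and $N=p$.
Then (\ref{EQ:construct}) with $m=1$ gives the upper bound as $\rho\uparrow\rho_\eta$.
If $\eta=\infty$, the lower bound is Proposition~\ref{PROP:limit}. Otherwise fix $x\in(\rho_\eta,1)$. Then
\begin{equation*}
p\,P(|U|>x)\le p\sqrt r\,(1-x^2)^{(r-3)/2}\to0 .
\end{equation*}
Theorem~\ref{THM:every}(ii) with $a=x/(1+x)$ gives $\liminf\Lambda^*\ge(1+1/x)/2$.
Now let $x\downarrow\rho_\eta$.
\end{proof}

\begin{proof}[Proof of part (iii)]
Let $p=r$ and use the notation of S.2, with $b=\sup|\psi|$.
After a linear change of parameter we have $H=I$, so that $E[\psi u^T]=I$.
By (\ref{EQ:inradius}), $d(t)\le\Lambda|t|/b$. For a standard normal $g$ independent of the observation,
\begin{equation*}
r=E\ip\psi u\le b\,E|u|=b\sqrt{\pi/2}\;E|\ip gu|=b\sqrt{2\pi}\;E\,d(g)\le\sqrt{2\pi}\,\Lambda\,\cb_r .
\end{equation*}
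Thus $\Lambda^*(r,r)\ge\kappa_r/2\sim\sqrt{r/(2\pi)}$.

For the converse, divide $\theta\in\R^r$ into $m=\lceil\sqrt r\rceil$ blocks $\theta^{(j)}$ whose sizes $b_j$
differ by at most one. Observe $(J,Z)$, where $J$ is uniform on $\{1,\ldots,m\}$ and, given $J$,
$Z\sim N(\theta^{(J)},I)$. Test $\theta=0$, and let $\psi(J,Z)$ be the vector $Z/|Z|$ placed in block $J$.
Block $j$ of $E[\psi u_\Delta]$ is $t_j=\cb_{b_j}\Delta^{(j)}/(mb_j)$.
Choose the linear function $h$ so that $H^T\Delta=t$. Then
$d(t)=\frac12\sum_j\kappa_{b_j}|t_j|$, and Lemma~\ref{LEM:upper} gives
\begin{equation*}
\Lambda^*(r,r)\le\frac12\Big(\sum_j\kappa_{b_j}^2\Big)^{1/2}+\frac12\max_j\kappa_{b_j}.
\end{equation*}
Since $b_j\sim\sqrt r$ and $\kappa_{b_j}^2\sim2b_j/\pi$, the right side is asymptotic to $\sqrt{r/(2\pi)}$.
\end{proof}

\subsection*{S.6. The remaining theorems}

\begin{proof}[Proof of Theorem \ref{THM:contiguous}]
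Let $\rho_0$ be the right side of (\ref{EQ:rhotype}) with $\tau=1$, and let $b$ be the essential supremum
of $|\psi|$. Suppose that $b<\infty$. By Lemma~\ref{LEM:image}, the set $\{Lt/b:d(t)\le1/2\}$ does not contain
the ball of radius $2\rho_0$ in the range of $L$. Rescaling a missing point gives $t$ with
$|Lt|\le b/2$ and $d(t)\ge1/(8\rho_0)$. If $b=\infty$, take any $t$ with $d(t)=1/(8\rho_0)$.

In both cases, the support of the distribution of $\psi$ contains a point of norm greater than $|Lt|$.
Let $G$ be $F$ conditioned on $\psi$ lying in a sufficiently small ball around that point.
Then $dG/dF$ is bounded and $|\int\psi\,dG|>|Lt|$.
Choose $\Delta$ with $H^T\Delta=t$, and choose $a$ strictly between $|Lt|^2$ and $|\int\psi\,dG|^2$.

The two sequences in the theorem are locally asymptotically normal, with scores $\eps(dG/dF-1)$ and
$\eps u_\Delta$. By contiguity and Le Cam's third lemma \citep[Chapters 6 and 7]{vdV1998},
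the limit laws of $T_n$ are those of $|Z+\eps\int\psi\,dG|^2$ and $|Z+\eps Lt|^2$, where
$Z\sim N(0,E\psi\psi^T)$. Divide by $\eps^2$ and let $\eps\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{THM:norms}]
Let $T$ be a norm statistic with finite loss $\Lambda$, and put $b=\sup\|\psi\|$.
By (\ref{EQ:normstat}), $T$ does not separate $\Delta$ when $\|LH^T\Delta\|<b$.
Hence $b<\infty$, and $d(t)\le\Lambda$ whenever $\|Lt\|\le b$.
Lemma~\ref{LEM:image} applies with $\phi=\psi/b$ and $\rho=1/(2\Lambda)$, and gives the lower bound.

For the upper bound, use Lemma~\ref{LEM:design} with $m=\lfloor(\tau^2+1)/2\rfloor$.
Then $2m-1\le\tau^2\le3m$, and $D^{1/(2m)}\le\sqrt{e(r+m)/m}$.

In view of Proposition~\ref{PROP:limit}, it remains to construct a model of the stated order.
Use the block model of S.5 with the choices (\ref{EQ:coarse}), where $m$ is again the number of blocks.
Put $s=\lfloor\tau^2\rfloor$, and divide the blocks into $\lceil m/s\rceil$ groups $I$ of at most $s$ blocks.
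Define
\begin{equation*}
\|t\|^2=\sum_I\Big(\sum_{j\in I}|t_j|\Big)^2 .
\end{equation*}
Since $|t|\le\|t\|\le\sqrt s\,|t|$, this norm has constant $\tau$.
Each $z_i$ lies in a single block, so $\|\psi\|\le1$.
By (\ref{EQ:blocks}), $d(t)\le\sqrt{\lceil m/s\rceil}\,\|t\|$.
Lemma~\ref{LEM:upper} bounds the loss by $2\sqrt{\lceil m/s\rceil}$, which has the required order.
\end{proof}

\begin{proof}[Proof of Theorem \ref{THM:normal}]
After translating the unrestricted coordinates and rescaling, we may take $F=N_q(0,I)$.
The nuisance scores are unchanged when $x_{(r)}$ changes sign.
By the triangle inequality, adding one of them cannot reduce $E|t^TX_{(r)}|$.
Thus $d(t)=|t|/\sqrt{2\pi}$.

For a quadratic statistic of finite loss, (\ref{EQ:body}) gives
$r=E\ip\psi{X_{(r)}}\le\cb_r\sup|\psi|$. Hence (\ref{EQ:reflect}) gives $\Lambda\ge\kappa_r$.
For the spatial sign, Lemma~\ref{LEM:upper} applies with $L=(\cb_r/r)I$, and gives
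$\Lambda\le2r/(\cb_r\sqrt{2\pi})=\kappa_r$.

For the density power divergence estimators, the expected derivative of the estimating equations is diagonal
at $F$. So the nuisance components of $D_\beta$ vanish, and its first $r$ components are
\begin{equation*}
(1+\beta)^{1+q/2}\,y_{(r)}\,e^{-\beta|y|^2/2}.
\end{equation*}
With $\Delta(t)=(t,0)$, this is the function $\psi$ of S.2 for the kernel (\ref{EQ:SDT}).
Its largest norm is $(1+\beta)^{1+q/2}/\sqrt{e\beta}$, so (\ref{EQ:reflect}) gives the first expression in
(\ref{EQ:SDTloss}). That expression is smallest at $\beta=1/(q+1)$, and $\{1+1/(q+1)\}^{q+2}>e$.
\end{proof}

\end{document}
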